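# How Many Pooled Bottlenecks Is a Credal Bottleneck Worth?

Claude

*Autonomous unpublished manuscript*

## Abstract

The credal information bottleneck (CIB) compresses an input for the worst of $m$ environments. Its theoretical advantage over the classical information bottleneck (IB) is a *pooling floor*: an efficient encoder for one mixture of the environments can lose information at every rate. We ask whether this floor survives an ensemble of IB encoders, each with its own mixture weights, and we determine the ensemble size at which it stops doing so. Suppose that a code of credal rate $R$ reaches some distortion. When the environments share their input marginal, $\Theta(R)$ pooled encoders are sufficient, and in the worst case necessary, to come within a fixed tolerance of it. With arbitrary marginals the answer is $\Theta(R\log m)$, throughout the range $\log m\le R\le m^{1-\gamma}$. The upper bound turns pooled predictions into linear sketches that sample environments. The lower bound holds for all weights, encoder rates and decoders: there are binary problems on which an $R$-bit code is almost lossless, while every ensemble of at most $cR\log(m/R)$ pooled encoders loses almost the whole label.

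## 1 Introduction

A representation shared by several environments has to keep what each of them needs for prediction. The IB (Tishby et al., 2000) handles one law at a time, so the usual practice is to pool the environments into a mixture. Loi et al. (2026) showed that this has a cost. An efficient pooled encoder sees the input only through the Bayes prediction of the mixture, and whatever that prediction hides is lost at every rate. They remove this *pooling floor* with the CIB, which optimizes one encoder for the worst of $m$ environments.

**Key Issues.** The floor is proved for one fixed vector of mixture weights. The ensembles of Loi et al. (their Corollary 13 and their Ens-VIB baseline) also give every member the same weights. The weights, however, are a design choice. With $m$ members, each concentrated on one environment, the floor disappears trivially, but such an ensemble makes no use of the compressibility of the problem. This raises our question: *if $R$ bits suffice for the CIB, how many differently weighted pooled bottlenecks are needed to reach its distortion?*

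**Our Approach.** We extend the pooling floor to ensembles and optimize it over all weights. We then show that pooled predictions are equivalent, up to a constant factor in their number, to linear measurements of the joint posterior of environment and label. The question becomes one about sketching that posterior.

**Technical Challenges.** *The first challenge is that a good code need not be related to any pooled prediction.* We use its rate only to bound a potential, and we show that a short sketch raises the potential whenever some environments are poorly served. *The second challenge is that a pooled prediction is real-valued and can carry unboundedly many bits.* A converse must hide these bits under noise, and the noise must be nonnegative and of small total mass because it perturbs probabilities. We use truncated one-sided stable noise, whose scaling limits every measurement to a constant number of useful bits.

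**Summary of Novel Contributions**

❶ We define the ensemble floor and show that it is exactly the best distortion approachable by ensembles of pooled-efficient encoders (Proposition 2).

❷ We prove that, for a fixed label set and tolerance, $O((R+\log m)\log m)$ members match any code of credal rate $R$ in every environment (Theorem 4).

❸ We prove that $\Omega(R\log(m/R))$ members can be necessary (Theorem 5). With a common input marginal the answer is $\Theta(R)$ (Theorem 3), so the logarithmic factor is caused by shift in the inputs.

**Summary of Impact.** The separation of Loi et al. can vanish after a change of weights, and it does so on their benchmark (Section 5). Theorem 5 gives a separation that survives both reweighting and ensembling. Theorem 4 shows that, for $\log m\le R\le m^{1-\gamma}$, no separation can withstand ensembles larger by more than a constant factor.

## 2 Related Work

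**Bottlenecks for Several Tasks.** The closest work is Loi et al. (2026), whose floor is the case of one member with prescribed weights. Stiles & Wornell (2026) study one rate-limited encoder for several tasks. Tang et al. (2026) count the encoders in a library from which each task selects one. Their tasks share an input law and their encoders are unrestricted, whereas our members are pooled and are decoded jointly. The inequality behind Theorem 3(i), which bounds the information in sampled labels by a rate plus distortions, appears in Jeon et al. (2022) and Tang et al. (2026). Sending sampled labels goes back at least to Kremer et al. (1999). We include that statement as a baseline.

**Multiple-Source Adaptation.** Mansour et al. (2008) and Hoffman et al. (2018) combine all $m$ source predictors to serve a mixture. We go in the opposite direction, from a few mixture predictors to all sources.

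**Linear Sketches.** Lemma 8 is a real-valued form of the perfect $\ell_1$ sampler of Jayaram & Woodruff (2018), which builds on precision sampling (Andoni et al., 2011). Price & Woodruff (2011) bound the information per measurement under Gaussian noise, and note that this does not readily extend to $\ell_1$ noise. Lemma 10 supplies such a bound for our setting. Hiding the discretization of a matrix under uniform noise follows Do Ba et al. (2010). Sparse-recovery lower bounds do not directly give Theorem 5, because our decoders need not recover any support.

## 3 Preliminary Notions

**Credal Rate and Distortion.** We use the setting of Loi et al. (2026). Inputs lie in a standard Borel space, there are $n\ge2$ labels, and there are $m\ge2$ environments $P_i(dx,y)=\mu_i(dx)p_i(y\mid x)$. A *code* $Z$ is generated from $X$ by a Markov kernel. A subscript $i$ means that a quantity is computed under $P_i$, and $\log$ is in base 2. Set

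$$\delta_i(Z)=H_i(Y\mid Z)-H_i(Y\mid X),\qquad \mathcal D(Z)=\max_i\delta_i(Z),\qquad \mathcal R(Z)=\max_iI_i(X;Z).$$

As in the CIB, each environment therefore has its own decoder.

**Pooled Targets.** Let $\mu=\frac1m\sum_i\mu_i$ and $\rho_i=\frac1m\,d\mu_i/d\mu$. The *posterior matrix* $a(x)\in\mathbb R^{m\times n}$ has entries $a_{iy}(x)=\rho_i(x)p_i(y\mid x)$. For strictly positive weights $\lambda$ in the simplex $\Delta_m$, the labeling law of $P_\lambda=\sum_i\lambda_iP_i$ is

$$\bar T_\lambda(x)=\frac{\lambda^\top a(x)}{\lambda^\top\rho(x)}.\tag{1}$$

An encoder of finite pooled rate is *pooled-efficient* for $\lambda$ if it is Pareto optimal for small $I_\lambda(X;Z)$ and large $I_\lambda(Z;Y)$. Theorem 2(i) of Loi et al. states that the kernel of such an encoder is, $\mu$-almost everywhere, a function of $\bar T_\lambda(x)$.

## 4 The Pooled Ensemble Method

Section 4.1 defines the ensemble floor. Sections 4.2 and 4.3 bound it for common and arbitrary input marginals. The proofs are in Appendix A.

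### 4.1 The Ensemble Floor

**Definition 1** (Ensemble floor)**.** A *$k$-ensemble* is a list $\Lambda=(\lambda^1,\dots,\lambda^k)$ of strictly positive weight vectors. Its output is $\bar T_\Lambda=(\bar T_{\lambda^1}(X),\dots,\bar T_{\lambda^k}(X))$, and

$$\mathcal D_k^{\rm pool}=\inf_\Lambda\ \mathcal D(\bar T_\Lambda).$$

**Proposition 2** (Operational meaning)**.** *The floor $\mathcal D_k^{\rm pool}$ is the infimum of $\mathcal D(Z_1,\dots,Z_k)$ over all choices of $k$ pooled-efficient encoders, each with its own weights, run independently on the same input.*

### 4.2 A Common Input Marginal

**Theorem 3** (Ensembles without input shift)**.**

*(i) **Achievability.** If $\mu_1=\dots=\mu_m$, then every code $Z$ satisfies*

$$\mathcal D_k^{\rm pool}\le\mathcal D(Z)+\frac{\mathcal R(Z)}{k+1}.$$

*(ii) **Converse.** For every $\varepsilon\in(0,1/2)$ there is $c>0$ with the following property. For all integers $1\le R\le m$, some binary problem with a common marginal has a code with $\mathcal R(Z)\le R$ and $\mathcal D(Z)\le\varepsilon$, while $\mathcal D_k^{\rm pool}\ge1-\varepsilon$ for all $k\le cR$.*

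In (i) it is enough to concentrate each member on one well-chosen environment. Under input shift, a chosen environment may give almost no mass to the inputs of the others. The environments worth consulting then depend on $x$, although the weights must be fixed in advance.

### 4.3 Arbitrary Input Marginals

**Theorem 4** (Achievability under input shift)**.** *There is an absolute constant $C$ such that the following hold for every problem, every code $Z$ with $R=\mathcal R(Z)<\infty$, and every $\varepsilon\in(0,1/2)$.*

*(i) **Every environment.** Some $k$-ensemble satisfies $\delta_i(\bar T_\Lambda)\le\delta_i(Z)+\varepsilon$ for all $i$, with*

$$k\le\frac C\varepsilon\Big(R+\log m\,\log\frac n\varepsilon\Big)\log\frac{mn}\varepsilon .$$

*(ii) **Average environment.** For each $\pi\in\Delta_m$, some $k$-ensemble satisfies $\sum_i\pi_i\delta_i(\bar T_\Lambda)\le\sum_i\pi_i\delta_i(Z)+\varepsilon$, with*

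$$k\le\frac C\varepsilon\,(R+\log n)\log\frac{mn}\varepsilon .$$

**Theorem 5** (Fundamental limits of pooled ensembles)**.** *For every $\varepsilon\in(0,1/2)$ there are $c>0$ and $m_0$ with the following property. Let $m\ge m_0$, and let $R$ be an integer with $5\log\log m\le R\le cm$. There is a binary problem with mutually absolutely continuous input marginals for which:*

*(i) **A short code is almost lossless.** Some deterministic code with $2^R$ values has $\mathcal D(Z)\le\varepsilon$.*

*(ii) **Pooled ensembles lose almost everything.** Every $k$-ensemble with $k\le cR\log(m/R)$ has*

$$\frac1m\sum_{i=1}^m\delta_i(\bar T_\Lambda)\ge1-\varepsilon .$$

Both theorems rest on the same mechanism. A label is useful only together with the identity of the environment that produced it. Extracting one identity takes about $\log m$ members, and about $R$ identified labels are needed.

Let $K_\varepsilon(R,m)$ be the least $k$ such that $\mathcal D_k^{\rm pool}\le\mathcal D(Z)+\varepsilon$ for every binary problem with $m$ environments and every code with $\mathcal R(Z)\le R$. Applying the converses with tolerance $1/5$ gives the following.

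**Corollary 6** (Optimal ensemble size)**.** *Fix $\varepsilon\in(0,1/2)$ and $\gamma\in(0,1)$. For large $m$ and integers $\log m\le R\le m^{1-\gamma}$,*

$$K_\varepsilon(R,m)=\Theta(R\log m).$$

*Over problems with a common input marginal, the same quantity is $\Theta(R)$. If distortion is averaged uniformly over environments instead of maximized, the order $R\log m$ holds for all integers $5\log\log m\le R\le m^{1-\gamma}$.*

No polynomial in $R$ alone bounds the ensemble size. With $m=\lfloor2^{2^{R/5}}\rfloor$ and $R$ large, Theorem 5 requires more than $2^{R/5}$ members.

## 5 Closed-Form Results on Colored-MNIST

**The benchmark floor.** The two-environment Colored-MNIST of Loi et al. (2026, Table 5) has four kinds of input. Under their closed-form laws and weights $(\lambda,1-\lambda)$, the pooled probabilities of label 1 on the four kinds are

$$\frac1{28},\qquad\frac34,\qquad\varphi(\lambda),\qquad\varphi(1-\lambda),\qquad\text{where }\varphi(\lambda)=\frac{3+24\lambda}{12+16\lambda}.$$

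The function $\varphi$ increases strictly from $1/4$ to $27/28$, and $\varphi(1/2)=3/4$. At equal weights three values coincide, which produces the reported floor of about $0.2$ bits. For every other $\lambda\in(0,1)$ the four values are distinct, so the floor is zero. This does not contradict their finite-$\beta$ experiments, but it shows that a floor at fixed weights need not persist.

**Why the converse uses continuous inputs.** For two inputs $x,x'$, the equation $\bar T_\lambda(x)=\bar T_\lambda(x')$ is polynomial in $\lambda$ after clearing denominators. Either it holds only on a null set, or it holds identically. In the second case, evaluation at the $i$-th vertex gives $p_i(\cdot\mid x)=p_i(\cdot\mid x')$ whenever $\rho_i(x)\rho_i(x')>0$. Hence $\mathcal D_1^{\rm pool}=0$ on every countable input space.

## 6 Conclusions

We measured the advantage of the CIB by the number of pooled encoders needed to reproduce its distortion.

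**Summary of technical results.** In the worst case, and in the range of Corollary 6, one bit of credal rate is worth a constant number of pooled encoders when the inputs do not shift. It is worth order $\log m$ of them when they do.

**Limitations and Future Directions.** The theorems count members and do not bound their total rate. This strengthens the converse, but it means that Theorem 4 is not a training procedure: its ensemble uses the true laws and small differences between accurate predictions. For worst-environment distortion, our bounds leave a gap when $R\ll\log m$ and when $R=m^{1-o(1)}$ is sublinear. We have not determined the optimal dependence on $\varepsilon$ and $n$.

## A Proofs

### A.1 Conventions and technical background

We write $h$ for binary entropy and $\mathsf h$ for differential entropy. We use the inequality $1-h\big(\frac{1+u}2\big)\le u^2$ for $|u|\le1$, and four standard facts.

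**(a) Continuity.** Let $U$ take at most $N$ values. If two laws of $(U,V)$ are within total variation $\tau\le1/2$, their values of $H(U\mid V)$ differ by at most $\tau\log N+h(\tau)$. Indeed, both laws have the form $(1-\tau)P_0+\tau P'$ with the same $P_0$. Each conditional entropy exceeds $(1-\tau)H_{P_0}(U\mid V)$ by an amount in $[0,\tau\log N+h(\tau)]$.

**(b) Upper semicontinuity.** If Euclidean-valued codes satisfy $V_j\to V$ in probability, then $\limsup_jH(Y\mid V_j)\le H(Y\mid V)$. This holds because $H(Y\mid V)$ is the infimum of $\mathbb E[-\log q(Y\mid V)]$ over continuous decoders $q$ bounded away from zero.

**(c) Donsker–Varadhan.** With divergence in bits, $\mathbb E_Pf\le(\ln2)\,D_{\rm KL}(P\|Q)+\ln\mathbb E_Qe^f$.

**(d) Independent coordinates.** If $U_1,\dots,U_m$ are independent and $U_{-i}$ omits $U_i$, then

$$\sum_iI(U_i;V)\le I(U;V)\le\sum_iI(U_i;V\mid U_{-i}).$$

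### A.2 The ensemble floor

*Proof of Proposition 2.* Pooled-efficient encoders factor through their pooled targets. By data processing, their joint distortion is at least $\mathcal D_k^{\rm pool}$.

Conversely, fix $\lambda$, work under $P_\lambda$, and write $T=\bar T_\lambda(X)$. For $\beta>0$, minimize

$$I(T;V)+\beta\,\mathbb E\,D_{\rm KL}(T\|V)$$

over joint laws of $T$ and a random label distribution $V$, with the law of $T$ fixed. The feasible set is weakly compact and both terms are lower semicontinuous, so a minimizer $V_\beta$ exists. Regard it as a code generated from $T$.

For any code $Z$, the choice $V=P_\lambda(Y\in\cdot\mid Z)$ has objective at most $I_\lambda(X;Z)+\beta I_\lambda(X;Y\mid Z)$. Also $I_\lambda(X;V_\beta)=I(T;V_\beta)$ and $I_\lambda(X;Y\mid V_\beta)\le\mathbb E\,D_{\rm KL}(T\|V_\beta)$. Thus $V_\beta$ minimizes the pooled IB Lagrangian at finite rate, and so it is pooled-efficient.

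Comparison with fine finite quantizations of $T$ gives $\mathbb E\,D_{\rm KL}(T\|V_\beta)\to0$ as $\beta\to\infty$. Since $P_i\le P_\lambda/\lambda_i$, we have $V_\beta\to T$ in probability in every environment. Apply this to each member and use (b). □

### A.3 A common input marginal

*Proof of Theorem 3.* *Part (i).* Choose environments $i_1,i_2,\dots$ and conditionally independent labels $Y_j\sim p_{i_j}(\cdot\mid X)$ greedily, so that $i_j$ attains

$$d_j=\max_i\delta_i(Y_1,\dots,Y_{j-1}).$$

The $d_j$ are non-increasing, and $d_j=I(X;Y_j\mid Y_1,\dots,Y_{j-1})$. Therefore

$$(k+1)d_{k+1}\le I(X;Y_1,\dots,Y_{k+1})\le I(X;Z)+\sum_{j=1}^{k+1}I(X;Y_j\mid Z)\le\mathcal R(Z)+(k+1)\mathcal D(Z).$$

The first $k$ labels can be generated from $(p_{i_j}(\cdot\mid X))_{j\le k}$, so this code has distortion at most $d_{k+1}$. Let $\lambda^j$ tend to the vertex $i_j$ and apply (b).

*Part (ii).* We may take $m=R$, since repeating environments creates no new pooled targets. Let $X=(b,u)$ be uniform on $\{0,1\}^R\times[0,1]^R$. For an integer $L\ge1$, put

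$$p_i(1\mid x)=\frac{Lb_i+u_i}{L+1}.$$

Then $P_i(Y\ne b_i)=\tau:=1/(2L+2)$. The code $Z=b$ has rate $R$ and distortion at most $h(\tau)$, and $H_i(Y\mid X)\le h(\tau)$.

For $k\le R$, the output of a $k$-ensemble is a function of $W=A(Lb+u)$ for some $A$ with $k$ orthonormal rows. Adding an independent uniform element of $\{0,\dots,L-1\}^R$ to $Lb+u$ gives the law of $2Lu$. Adding an independent vector cannot lower differential entropy, so

$$I(b;W)=\mathsf h(W)-\mathsf h(Au)\le k\log(2L).$$

Since $H_i(Y\mid W)\ge H(b_i\mid W)-h(\tau)$, fact (d) gives

$$\frac1R\sum_i\delta_i(W)\ge1-\frac{k\log(2L)}R-2h(\tau).$$

Choose $L$ large and then $c$ small. □

### A.4 Achievability under input shift

**Lemma 7** (Pooled targets simulate linear measurements)**.** *For every $A\in\mathbb R^{s\times m}$ with $s\ge1$, and every $\tau>0$, some $(2s+1)$-ensemble satisfies $\delta_i(\bar T_\Lambda)\le\delta_i(Aa(X))+\tau$ for all $i$.*

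*Proof.* Let $T_0=\mathbf 1^\top a$ be the uniformly pooled target. Call $x$ *unanimous* if $p_i(\cdot\mid x)=T_0(x)$ whenever $\rho_i(x)>0$. For $\nu\in\mathbb R^m$, put

$$d_\nu(x)=\sum_i\nu_i\rho_i(x)\big(p_i(\cdot\mid x)-T_0(x)\big).$$

This vanishes at unanimous inputs. At any other input it is nonzero for almost every $\nu$. By Fubini's theorem and (b), we may perturb $A$, at a cost of at most $\tau$ in each distortion, so that every row $\nu$ has $d_\nu(x)\ne0$ for $\mu$-almost every non-unanimous $x$.

For each row $\nu$, take $c>\|\nu\|_\infty$ and let $T_\pm$ be the pooled targets with weights proportional to $c\mathbf 1\pm\nu$. By (1),

$$T_\pm-T_0=\pm\frac{d_\nu}{c\pm\nu^\top\rho}.$$

The ensemble consisting of $T_0$ and all these pairs therefore determines the indicator $E$ of unanimity. If $E=1$, it determines $p_i(\cdot\mid X)$ almost surely under $P_i$. If $E=0$, the ratio of the norms of the two differences determines $\nu^\top\rho$, and then

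$$\nu^\top a=(c+\nu^\top\rho)T_+-cT_0.$$

Hence $H_i(Y\mid\bar T_\Lambda)\le H_i(Y\mid Aa(X),E)\le H_i(Y\mid Aa(X))$. □

**Lemma 8** (Sampling from a sketch)**.** *There is an absolute $\theta_0>0$ with the following property. For $\zeta\in(0,1/2)$ there are $s=O(\log(m/\zeta))$, a number $\theta\ge\theta_0$, and a random seed $\omega$ defining a matrix $G_\omega\in\mathbb R^{s\times m}$ and a map $\psi_\omega:\mathbb R^s\to[m]\cup\{\bot\}$. For every $v\in\Delta_m$, the law of $\psi_\omega(G_\omega v)$ is within total variation $\zeta$ of the law that gives mass $\theta v_i$ to $i$ and mass $1-\theta$ to $\bot$.*

*Proof.* For each $i$, take an independent unit-rate Poisson process $\Gamma_{i1}<\Gamma_{i2}<\cdots$ and independent standard Gaussian vectors $g_{i1},g_{i2},\ldots\in\mathbb R^s$. Column $i$ of $G$ is $\sum_lg_{il}/\Gamma_{il}$, which converges almost surely. Let $\psi(w)$ be the least $i$ with $\cos(g_{i1},w)>0.8$, or $\bot$ if there is none.

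The points $\Gamma_{il}/v_i$ with $v_i>0$ form a unit-rate Poisson process $\Gamma_1<\Gamma_2<\cdots$. The index $J$ that contributes its first point has law $v$ and is independent of $(\Gamma_l)_l$.

Given all the Poisson points, $g_{i1}$ and $Gv$ are jointly Gaussian, with independent coordinate pairs of correlation

$$\chi_i=\frac{v_i/\Gamma_{i1}}{\big(\sum_l\Gamma_l^{-2}\big)^{1/2}}.$$

We have $\sum_i\chi_i^2\le1$ and $\chi_J=\max_i\chi_i$, so $\chi_i\le1/\sqrt2$ for $i\ne J$. Bernstein's inequality, applied to the inner product and the two squared norms, puts each cosine within $0.05$ of $\chi_i$ except with probability $C_0e^{-c_0s}$. Choose $s$ so that $mC_0e^{-c_0s}\le\zeta$. Then, except with probability $\zeta$, no index other than $J$ passes the test.

The conditional probability that $J$ passes depends only on $s$ and on $\chi_J=(\Gamma_1^2\sum_l\Gamma_l^{-2})^{-1/2}$. This event is therefore independent of $J$, and its probability $\theta$ does not depend on $v$. Finally, $\theta\ge\theta_0:=\frac12\Pr(\chi_J\ge0.9)>0$. □

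Now fix $Z$ and $\varepsilon$ as in Theorem 4. For a function $W$ of $X$, define the potential

$$\Phi_i(W)=I_i(Z,Y;W)\in[0,R+\log n].$$

Put $f(\tau)=\tau\log(n+1)+h(\tau)$ and $\zeta=c_1\varepsilon/\log(n/\varepsilon)$. Choose the absolute constant $c_1$ so small that $2\zeta\le1/2$ and $3f(2\zeta)\le\theta_0\varepsilon/2$. Set

$$B=\frac{\theta_0\varepsilon}{2\zeta}=\Theta\big(\log(n/\varepsilon)\big).$$

**Lemma 9** (One sketch makes progress)**.** *Let $W$ be a function of $X$, and let $\pi\in\Delta_m$ satisfy $\sum_i\pi_i(\delta_i(W)-\delta_i(Z))\ge\varepsilon$. There is a matrix $A$ with $O(\log(mn/\varepsilon))$ rows such that $W^+=(W,Aa(X))$ satisfies*

$$\sum_i\pi_i\min\{\Phi_i(W^+)-\Phi_i(W),\,B\}\ge\frac{\theta_0\varepsilon}2 .$$

*Proof.* *An ideal sample.* Draw $S\sim\pi$, then $(X,Y)\sim P_S$, then $Z$ from $X$. Let $(S',Y')$ be a conditionally independent copy of $(S,Y)$ given $X$. The hypothesis gives

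$$\varepsilon\le H(Y\mid W,S)-H(Y\mid Z,S)\le I(Z;Y\mid W,S)\le I(Y;S'\mid W,S)+I(Z;Y\mid W,S,S').$$

Exchanging $(S,Y)$ with $(S',Y')$ preserves the joint law, so the last $Y$ may be replaced by $Y'$. Thus

$$\mathcal J(S',Y'):=I(Y;S'\mid W,S)+I(Z;Y'\mid W,S,S')\ge\varepsilon .\tag{2}$$

Replacing $(S',Y')$ by $(\bot,\bot)$, independently with probability $1-\theta$, multiplies $\mathcal J$ by $\theta$.

*A simulated sample.* Take an independent seed $\omega$ from Lemma 8. Let $A_\omega$ consist of the row $\pi^\top$ and the rows of $G_\omega\operatorname{diag}(\pi)$. The increase of $\Phi_i$ caused by $A_\omega$ is

$$d_i(\omega)=I_i(Z,Y;A_\omega a(X)\mid W).$$

It suffices to prove $\mathbb E\min\{d_S(\omega),B\}\ge\theta_0\varepsilon/2$. This is immediate if $\Pr(d_S(\omega)>B)\ge\zeta$, so assume otherwise.

From $\omega$ and $A_\omega a(X)$, generate a pair $(\tilde S,\tilde Y)$ as follows. Draw $\tilde Y$ with probabilities proportional to $\pi^\top a(X)$. Column $\tilde Y$ of the sketch determines $G_\omega v$ for the probability vector $v_i\propto\pi_ia_{i\tilde Y}(X)$. Put $\tilde S=\psi_\omega(G_\omega v)$, and erase both coordinates if $\tilde S=\bot$. For the analysis, also erase both if $d_S(\omega)>B$.

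The joint law of $(S,X,Y,Z,\tilde S,\tilde Y)$ is within $2\zeta$ of the law obtained from the erased ideal sample. Write $\mathcal J$ as a signed sum of four conditional entropies. One of them does not involve the sample, and (a) applies to the other three. Hence (2) gives

$$\mathcal J(\tilde S,\tilde Y)\ge\theta\varepsilon-3f(2\zeta)\ge\theta_0\varepsilon/2 .$$

On the other hand, the chain rule, the independence of $\omega$, and data processing give

$$\begin{aligned}\mathcal J(\tilde S,\tilde Y)&\le I(Z,Y;\tilde S,\tilde Y\mid W,S)\\&\le I(Z,Y;\tilde S,\tilde Y\mid W,S,\omega)\\&\le\mathbb E\big[d_S(\omega)\mathbf 1\{d_S(\omega)\le B\}\big].\end{aligned}$$

The two bounds prove the claim. □

*Proof of Theorem 4.* Start with a constant $W$ and repeatedly append sketches from Lemma 9.

*Part (i).* We use multiplicative weights (Freund & Schapire, 1997). Let

$$U=\{i:\delta_i(W)>\delta_i(Z)+\varepsilon\},\qquad\Psi=\sum_{i\in U}2^{-\Phi_i(W)/B}.$$

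While $U$ is nonempty, apply Lemma 9 with $\pi_i=\mathbf 1\{i\in U\}\,2^{-\Phi_i(W)/B}/\Psi$. The set $U$ can only shrink, and $2^{-x}\le1-\frac12\min\{x,1\}$ for $x\ge0$. Each round therefore multiplies $\Psi$ by at most $1-\zeta/2$.

Initially $\Psi\le m$. If $U$ is still nonempty after $T$ rounds, then

$$2^{-(R+\log n)/B}\le\Psi\le m(1-\zeta/2)^T.$$

The process thus stops after $O\big(\varepsilon^{-1}(R+\log m\log(n/\varepsilon))\big)$ rounds.

*Part (ii).* Keep $\pi$ fixed. As long as the hypothesis of Lemma 9 holds, each round raises $\sum_i\pi_i\Phi_i$ by at least $\theta_0\varepsilon/2$. There are at most $2(R+\log n)/(\theta_0\varepsilon)$ rounds.

In both parts the final code is $Aa(X)$, where $A$ stacks the chosen matrices (take a zero row if there were no rounds). Lemma 7 with $\tau=\varepsilon$ gives an ensemble of the stated size with excess distortion at most $2\varepsilon$. Replace $\varepsilon$ by $\varepsilon/2$. □

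### A.5 The converse under input shift

**Parameters.** Choose $\eta\in(0,1/100]$ with $20\eta+h(12\eta)\le\varepsilon$, and put

$$c=\frac{\eta^4}{32},\qquad t=R\log\frac mR,\qquad r=\frac tm,\qquad k=\lfloor ct\rfloor,\qquad\kappa=4k\log\Big(1+\frac1\eta\Big).$$

Since $R\le cm$,

$$\kappa\le\eta^2t,\qquad\log\frac1r\ge\frac12\log\frac mR\ge8.\tag{3}$$

Throughout, $m$ is sufficiently large in terms of $\eta$. Then $R$ is also large, and $1\le k\le m$.

**Construction.** Let $\Pi(\nu)$ be the law of the sum of the points of a Poisson process on $(0,1]$ with intensity $\nu(u)\,du$. Adding independent variables of this kind adds their intensities. For $i\in[m]$ and $y\in\{\pm1\}$, take independent variables

$$b_i\sim\Pi(r),\qquad\xi_{iy}\sim\Pi(\eta r\,u^{-3/2}),\qquad\upsilon_{iy}\sim\mathrm{Unif}[0,2\eta r].$$

Their means are $r/2$, $2\eta r$ and $\eta r$, and $\Pr(b_i\ne0)\le r$. For a sign vector $z\in\{\pm1\}^m$, define the $m\times2$ matrix

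$$M_{iy}=b_i\mathbf 1\{y=z_i\}+\xi_{iy}+\upsilon_{iy}.$$

Let $z$ be independent of these variables and uniform on a codebook of size $N=2^R$, to be chosen in Lemma 12. Let $Q$ be the law of $x=(z,b,\xi,\upsilon)$, and define

$$P_i(dx,y)=\frac{2M_{iy}(x)}{r(1+12\eta)}\,Q(dx).\tag{4}$$

These are probability measures, and their input marginals are equivalent to $Q$. Informally, about $t$ environments have large weight at each input, and they label it according to $z$.

The noise terms contribute mass at most $12\eta$ to (4), so $P_i(Y\ne z_i)\le12\eta$. Consequently

$$H_i(Y\mid X)\le H_i(Y\mid z)\le h(12\eta).\tag{5}$$

The code $Z=z$ therefore proves Theorem 5(i).

The posterior matrix $a(x)$ is proportional to $M(x)$. By (1), the output of any ensemble with at most $k$ members is a function of $W=AM$, for some $A\in\mathbb R^{k\times m}$ with orthonormal rows. Below, $A$ always denotes such a matrix. Quantities without an environment subscript refer to the independent variables above.

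**Lemma 10** (Constant information per measurement)**.** *For every $A$ and every fixed sign vector $z$, we have $I(b;AM)\le\kappa$.*

*Proof.* The two columns of $M$ are independent and involve disjoint coordinates of $b$. Fix a column $y$. Write $b'_i=b_i\mathbf 1\{z_i=y\}$ and $\xi=(\xi_{iy})_i$. By data processing, the information in this column is at most

$$I\big(b';A(b'+\xi)\big)=\mathsf h\big(A(b'+\xi)\big)-\mathsf h(A\xi).$$

All entropies in this proof are finite. Indeed, the variables have finite variance, and the characteristic function of $\xi_{iy}$ decays like $\exp(-\Omega(\sqrt{|s|}))$, so $A\xi$ has a bounded density.

Put $L=1+1/\eta$, and let $\xi^*$ have independent coordinates of law $\Pi(L\eta r\,u^{-3/2})$. This intensity dominates $r+\eta r\,u^{-3/2}$ on $(0,1]$. Thus $\xi^*$ is distributed as $b'+\xi$ plus an independent vector.

A change of variables shows that each coordinate of $\xi^*/L^2$ has intensity $\eta r\,u^{-3/2}$ restricted to $(0,L^{-2}]$. Thus $\xi$ is distributed as $\xi^*/L^2$ plus an independent vector. The two decompositions give

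$$\mathsf h\big(A(b'+\xi)\big)\le\mathsf h(A\xi^*)=\mathsf h(A\xi^*/L^2)+2k\log L\le\mathsf h(A\xi)+2k\log L.$$

Summing over the two columns proves the lemma. □

**Lemma 11** (A label costs an identity)**.** *If $z$ is uniform on the whole cube $\{\pm1\}^m$, then for every $A$,*

$$I(z;AM)\le\frac{8\kappa}{\log(1/r)}\le16\eta^2R.$$

*Proof.* Put $V_i=z_i\mathbf 1\{b_i\ne0\}$ and $\ell=\ln(1/r)\ge1$. As in Kearns & Saul (1998), sparsity gives a small sub-Gaussian constant:

$$\ln\mathbb Ee^{sV_i}\le\ln\big(1+r(\cosh s-1)\big)\le s^2/\ell\qquad(s\in\mathbb R).\tag{6}$$

For $|s|\ge\ell$, the middle term is at most $|s|$. For $|s|\le\ell$, monotonicity of $(\cosh s-1)/s^2$ in $|s|$ bounds it by $s^2re^\ell/\ell^2=s^2/\ell^2$.

When $b_i=0$, the matrix $M$ does not depend on $z_i$. Hence

$$u_i:=\mathbb E[z_i\mid W,z_{-i}]=\mathbb E[V_i\mid W,z_{-i}].$$

Apply (c) to the conditional law of $V_i$, use (6), and optimize over $s$. Since $V_i$ is independent of $z_{-i}$, this yields

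$$I(z_i;W\mid z_{-i})\le\mathbb Eu_i^2\le\frac{4\,I(V_i;W\mid z_{-i})}{\log(1/r)}.$$

Moreover, $I(V_i;W\mid z_{-i})\le I(z_i;W\mid z_{-i})+I(b_i;W\mid z)$. Because $\log(1/r)\ge8$, rearranging gives

$$I(z_i;W\mid z_{-i})\le\frac{8\,I(b_i;W\mid z)}{\log(1/r)}.$$

Sum over $i$, and apply (d), Lemma 10 and (3). □

We next replace the cube by a small codebook that works against all matrices at once. Write $\langle v,w\rangle=\frac1m\sum_iv_iw_i$.

**Lemma 12** (A codebook that no sketch decodes)**.** *There is a codebook of size $N=2^R$ such that, for every $A$ and every measurable $g:\mathbb R^{k\times2}\to[-1,1]^m$,*

$$\mathbb E_Q\langle g(AM),z\rangle\le4\eta .$$

*Proof.* Let $Q_z^A$ be the law of $AM$ for a fixed sign vector $z$, and let $\bar Q^A$ be its average over the whole cube. Define

$$f_A(z)=\sup_E\big[Q_z^A(E)-\sqrt N\,\bar Q^A(E)\big].$$

This is at most the $Q_z^A$-probability that $\log(dQ_z^A/d\bar Q^A)>R/2$. The negative part of this logarithm has expectation at most 1. For $z$ uniform on the cube, Markov's inequality and Lemma 11 therefore give

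$$\mathbb Ef_A(z)\le32\eta^2+2/R.\tag{7}$$

Flipping $z_i$ changes $Q_z^A$ by at most $\Pr(b_i\ne0)\le r$ in total variation. It therefore changes $f_A$ by at most $r$.

*A net of matrices.* Put $\sigma=\eta^2/(4m^2)$. The matrices with $k$ orthonormal rows have a $\sigma$-net in operator norm of size at most $(1+2/\sigma)^{km}$. We claim that $\|A-A'\|\le\sigma$ implies

$$d_{\rm TV}(Q_z^A,Q_z^{A'})\le\eta\quad\text{for every }z.\tag{8}$$

Write $A=A'F$, where $F=I+A'^\top(A-A')$ satisfies $\|F-I\|\le\sigma$. Given $(b,\xi)$, each column $w$ of $M$ is uniform on a cube $\mathcal K$ of side $2\eta r$, and $Fw$ is uniform on $F\mathcal K$. Their total variation distance is

$$1-\Pr(Fw\in\mathcal K)\min\{1,|\det F|\}\le\Pr(Fw\notin\mathcal K)+m\sigma.$$

The map $F$ moves each point of $\mathcal K$ by at most $d=\sigma\max_{w\in\mathcal K}\|w\|_1$. Hence $\Pr(Fw\notin\mathcal K)\le md/(\eta r)$. Also $\mathbb Ed\le\sigma m(r/2+4\eta r)\le\sigma mr$. Averaging over $(b,\xi)$ and adding the two columns gives

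$$d_{\rm TV}(FM,M)\le2\big(m^2\sigma/\eta+m\sigma\big)\le\eta.$$

Applying $A'$ proves (8).

*A random codebook.* Draw $z^1,\dots,z^N$ independently and uniformly from the cube. For each net matrix $A'$, McDiarmid's inequality over the $Nm$ signs shows that

$$\frac1N\sum_jf_{A'}(z^j)\le\mathbb Ef_{A'}(z)+\eta\tag{9}$$

fails with probability at most $\exp(-2\eta^2Nm/t^2)$. We have $k\le t\le R\log m$. The condition $R\ge5\log\log m$ implies $2^R/(R^3\log^4m)\to\infty$, uniformly in $R$. A union bound therefore gives (9) on the entire net with probability tending to one.

By Hoeffding's inequality, all pairs $j\ne j'$ also satisfy $\langle z^j,z^{j'}\rangle\le\eta^2/2$, except with probability $4^Re^{-m\eta^4/8}$. This tends to zero because $R\le cm$. Fix a codebook with both properties.

*Decoding.* Suppose that $L\ge1$ codewords have inner product at least $\eta$ with one vector in $[-1,1]^m$. Cauchy–Schwarz applied to their sum gives $L^2\eta^2\le L+L^2\eta^2/2$. Thus $L\le2/\eta^2$, which is the Johnson bound.

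Given $g$, put $E_j=\{w:\langle g(w),z^j\rangle\ge\eta\}$. Each $w$ lies in at most $2/\eta^2$ of these sets. Given $A$, choose a net matrix $A'$ within distance $\sigma$. By (7)–(9),

$$\begin{aligned}\frac1N\sum_jQ_{z^j}^A(E_j)&\le\eta+\frac1N\sum_jf_{A'}(z^j)+\frac1{\sqrt N}\sum_j\bar Q^{A'}(E_j)\\&\le2\eta+32\eta^2+\frac2R+\frac2{\eta^2\sqrt N}\le3\eta .\end{aligned}$$

The inner product is at most 1 on $E_j$ and less than $\eta$ outside it. Its expectation is therefore at most $4\eta$. □

*Proof of Theorem 5(ii).* It remains to pass from $Q$ to the environments, which tilt the law of $b_i$. Fix $A$ and put $W=AM$. The Poisson exponential formula gives

$$\ln\mathbb E_Qe^{\pm\eta(b_i-r/2)}=r\int_0^1(e^{\pm\eta u}-1\mp\eta u)\,du\le r\eta^2.$$

Apply (c) to the conditional law of $b_i$ given $(z,W)$, and average over $i$. By (d), Lemma 10 and (3),

$$\frac1m\sum_i\mathbb E_Q\Big|\mathbb E_Q[b_i\mid z,W]-\frac r2\Big|\le\frac\kappa{m\eta}+r\eta\le2r\eta.\tag{10}$$

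Choose the Bayes decoders $g_i(W)=\mathbb E_i[Y\mid W]$. Then

$$1-H_i(Y\mid W)\le\mathbb E_i[g_i(W)^2]=\mathbb E_i[Yg_i(W)].$$

Separating signal and noise in (4) gives

$$\mathbb E_i[Yg_i(W)]\le12\eta+\frac1{1+12\eta}\,\mathbb E_Q\Big[\frac{2b_i}r\,z_ig_i(W)\Big].$$

By (10) and Lemma 12,

$$\frac1m\sum_i\mathbb E_Q\Big[\frac{2b_i}r\,z_ig_i(W)\Big]\le\mathbb E_Q\langle g(W),z\rangle+4\eta\le8\eta .$$

Thus $\frac1m\sum_iH_i(Y\mid W)\ge1-20\eta$. Together with (5), this yields

$$\frac1m\sum_i\delta_i(W)\ge1-20\eta-h(12\eta)\ge1-\varepsilon .$$

The output of every ensemble with at most $k$ members is a function of such a $W$, so data processing completes the proof. □
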